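\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Moreau-Yosida Approximation in Wasserstein Space: Sharp Error Bounds for Regularized Distributional Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization, over probability distributions, of a geodesically $\mu$-strongly convex functional $F$ plus $\alpha$ times the expectation of a convex $L$-Lipschitz regularizer. Nguyen and Sakurai proved that replacing the regularizer by its Moreau-Yosida envelope with parameter $\lambda$ moves the solution by at most $\alpha\lambda L^2/(2\mu)$ in squared Wasserstein distance. A bound of order $\lambda^2$ has since been obtained when $F$ is a Kullback-Leibler (KL) divergence.

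We show that the order $\lambda^2$ holds for every such $F$ whose solution has a density $\rho$ of bounded variation. The squared error is at most $\alpha\lambda^2L^3|D\rho|/(6\mu)$, and the constant $1/6$ is optimal in every dimension. With no assumption on the solution, the error is $o(\lambda)$ and at most $\alpha\lambda L^2/(4\mu)$, again with an optimal constant. For solutions of dimension $s\in(d-1,d]$ in $\R^d$, $d\ge2$, the optimal order is $\lambda^{s+2-d}$. The explicit bounds all follow from one inequality, for which we prove a matching lower bound for every seminorm and every solution other than the point mass at the origin. For the KL divergence we also lower the best known constant to its optimal value.

\medskip\noindent\textbf{Keywords} distributional optimization $\cdot$ Moreau-Yosida envelopes $\cdot$ geodesic convexity
\end{abstract}

\section{Introduction}

Sampling, variational inference and mean-field models can all be written as the minimization of a functional $F$ over $\Ptwo$, the probability distributions with finite second moment. Sparsity or piecewise constancy of the samples is promoted by adding a convex regularizer $g$, such as the $l_1$-norm or the total variation (TV) seminorm $\sum_{i=2}^d|x_i-x_{i-1}|$, with a weight $\alpha>0$:
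\begin{equation}\label{eqn:reg}
\min_{q\in\Ptwo}\big\{G(q):=F(q)+\alpha\,\E_{q}[g]\big\}.
\end{equation}
These regularizers are not differentiable. The Moreau-Yoshida variational transport method of Nguyen and Sakurai \cite{NS} therefore replaces $g$ by its envelope $g^\lambda$ and solves
\begin{equation}\label{eqn:smooth}
\min_{q\in\Ptwo}\big\{G^\lambda(q):=F(q)+\alpha\,\E_{q}[g^\lambda]\big\}.
\end{equation}
Let $\pi$ and $\pi^\lambda$ solve (\ref{eqn:reg}) and (\ref{eqn:smooth}). The method rests on \cite[Theorem 1]{NS}: if $F$ is geodesically $\mu$-strongly convex, then $\pi^\lambda\to\pi$, and for $L$-Lipschitz $g$,
\begin{equation}\label{eqn:NS}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha\lambda L^2}{2\mu}.
\end{equation}

The power of $\lambda$ matters because $\nabla g^\lambda$ is only $1/\lambda$-Lipschitz. To guarantee an error $\varepsilon$ in $\W$, bound (\ref{eqn:NS}) asks for $\lambda$ of order $\varepsilon^2$, which makes (\ref{eqn:smooth}) very stiff. One case is known to behave better. If $F$ is the KL divergence to a $\mu$-strongly log-concave distribution, Xin and Zhang \cite[Proposition 5.9]{XZ} proved
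\begin{equation}\label{eqn:XZ}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha^2\lambda^2L^4}{16\mu}.
\end{equation}
(They take $\alpha=1$. The general form follows from $\alpha g^\lambda=(\alpha g)^{\lambda/\alpha}$.) Their proof uses the fact that $\pi^\lambda$ is then an explicit exponential tilt of $\pi$. No such formula exists for a general $F$.

\medskip\noindent
\textbf{Contributions}. We determine the size of the approximation error for general $F$.
\begin{itemize}
\item Theorem \ref{thm:main} bounds $\W^2(\pi^\lambda,\pi)$ by the $\pi$-average of an explicit function $\Psi_\lambda$ that depends only on $g$ and $\lambda$. Under the hypotheses of (\ref{eqn:NS}), it halves the constant and improves $O(\lambda)$ to $o(\lambda)$. If $\pi$ has a density of bounded variation, it improves the order from $\lambda$ to $\lambda^2$, with no further assumption on $F$. It gives the intermediate orders for singular $\pi$.
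\item Theorems \ref{thm:instance} and \ref{thm:sharp} show that the average of $\Psi_\lambda$ is the right quantity for each individual $\pi$, and that our constants and exponents are optimal.
\item Theorem \ref{thm:KL} multiplies the right-hand side of (\ref{eqn:XZ}) by $\log2$, which is the best possible factor.
\item Corollary \ref{cor:examples} gives the order $\lambda^2$ for mean-field free energies, Gaussian and mean-field variational inference, and porous medium energies. For the $l_1$-norm and the TV seminorm it gives the order $d\lambda^2$, where (\ref{eqn:NS}) gives $d\lambda$ and (\ref{eqn:XZ}) gives $d^2\lambda^2$.
\end{itemize}

\section{Related Works}

Envelopes entered sampling through proximal MCMC \cite{Pereyra,DMP}. In the KL case with $\alpha=1$, Durmus, Moulines and Pereyra \cite{DMP} bounded the total variation distance between $\pi^\lambda$ and $\pi$ by $\lambda L^2$. Its Wasserstein counterpart (\ref{eqn:XZ}) is the estimate used in recent complexity bounds \cite{XZ,XZ2}. Those papers also average the Hessian of $g^\lambda$ against a density, exploiting that it is large only on a thin set. They do so to control a discretization error. We use a related average to control the approximation error. For mean-field variational inference with $C^2$ potentials, Sheng et al.\ \cite{SWGN} bound the displacement of the solution by the $L^2$ norm of the change in the gradient of the potential. At a kink of $g$ the square of that norm is of order $\lambda$, as in (\ref{eqn:NS}). We know of no earlier improvement of (\ref{eqn:NS}) for general $F$.

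Several of our tools come from optimization in Hilbert spaces. The computation behind Theorem \ref{thm:main}(a) is the classical one for Yosida approximations of monotone operators \cite{BCP,Brezis}, carried out along an optimal coupling. Lemma \ref{lem:psi}(ii) is a variant of the comparison between Fitzpatrick's function and the Fenchel-Young gap \cite{Fitz}. In optimal control, regularization rates are known to improve when a set near the switching points has small measure \cite{WW,CDP}, and Corollary \ref{cor:examples}(iii) has the same mechanism. Building a worst-case objective from an inequality between two points is in the spirit of performance estimation \cite{THG}.

\section{Preliminaries}
This section fixes notation and collects the standard facts used in the proofs. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $t_+=\max(t,0)$. An absolutely continuous distribution and its density share a symbol.

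\subsection{Moreau-Yosida Envelopes}
\begin{defn}
(Moreau-Yosida envelope) For convex $g:\R^d\to\R$ and $\lambda>0$, set
\[
g^\lambda(x)=\inf_{y\in\R^d}\Big\{g(y)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad w_\lambda=\nabla g^\lambda .
\]
\end{defn}
\noindent
The following can be found in \cite{Brezis,RW}. The function $g^\lambda$ is convex, $w_\lambda$ is $1/\lambda$-Lipschitz, and
\begin{equation}\label{eqn:resolvent}
v=w_\lambda(x)\iff v\in\partial g(x-\lambda v).
\end{equation}
In particular $|w_\lambda|\le L$ if $g$ is $L$-Lipschitz. As $\lambda\to0$, $w_\lambda(x)\to\nabla g(x)$ wherever $g$ is differentiable. Since $\partial_\lambda g^\lambda=-|w_\lambda|^2/2$ and $g^\lambda\to g$ pointwise,
\begin{equation}\label{eqn:HJ}
g(x)-g^\lambda(x)=\frac12\int_0^\lambda|w_s(x)|^2\,ds .
\end{equation}

\subsection{Optimal transport and Wasserstein space}
The quantity $\W^2(p,q)$ is the minimum of $\E|X-Y|^2$ over random vectors $X\sim p$, $Y\sim q$, and a minimizing pair is an optimal coupling. A square-integrable pair is optimal if $Y\in\partial\varphi(X)$ almost surely for some convex $\varphi$. For an optimal pair put $X_t=(1-t)X+tY$. Then $(X_s,X_t)$ is also optimal for all $s,t\in[0,1]$; see \cite{AGS}.

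\begin{defn}\label{def:convex}
(Geodesic strong convexity) A functional $F:\Ptwo\to(-\infty,+\infty]$ is geodesically $\mu$-strongly convex if any $p_0,p_1$ at which it is finite have an optimal coupling such that the laws $p_t$ of $X_t$ satisfy
\[
F(p_t)\le(1-t)F(p_0)+tF(p_1)-\frac\mu2t(1-t)\W^2(p_0,p_1),\qquad 0\le t\le1 .
\]
\end{defn}
\noindent
The gradient inequality used as the definition in \cite{NS} implies this one: apply it at $p_t$ towards both endpoints and average. Definition \ref{def:convex} needs no gradient. The value $+\infty$ accommodates divergences, convex domains and variational families.

\medskip\noindent
\textbf{Assumption (A)}. $F\not\equiv+\infty$ is geodesically $\mu$-strongly convex with $\mu>0$. The function $g:\R^d\to\R$ is convex, and $g(x)\le C(1+|x|^2)$ for some $C$. The solutions $\pi$ and $\pi^\lambda$, $\lambda>0$, exist.

\medskip\noindent
Existence is also assumed in \cite{NS}, and uniqueness follows from strong convexity. Every Lipschitz $g$ satisfies the growth condition.

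\subsection{Functions of Bounded Variation}
\begin{defn}
(Bounded variation) A function $\rho\in L^1(\R^d)$ has bounded variation if
\[
|D\rho|:=\sup\Big\{\int\rho\Div\xi\,dx:\ \xi\in C^1_c(\R^d;\R^d),\ |\xi|\le1\Big\}<\infty .
\]
\end{defn}
\noindent
For weakly differentiable $\rho$ we have $|D\rho|=\int|\nabla\rho|\,dx$. For a probability density this is at most the square root of the Fisher information. By truncation and mollification, every bounded Lipschitz vector field $\xi$ satisfies
\begin{equation}\label{eqn:BV}
\int\rho\Div\xi\,dx\le|D\rho|\,\sup|\xi| .
\end{equation}

\section{Sharp Error Bounds for the Moreau-Yosida Approximation}
The proof of (\ref{eqn:NS}) bounds the error by an average of $g-g^\lambda$. For $g(x)=|x|$ on the line, this difference equals $\lambda/2$ whenever $|x|\ge\lambda$. The estimate thus pays mostly for an additive constant, which cannot move the solution. We replace $g-g^\lambda$ by a function that, in this example, vanishes away from the kink.

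\subsection{Upper bounds for problem (\ref{eqn:smooth})}
For $u\in\partial g(x)$ define
\begin{equation}\label{eqn:Psi}
\psi_\lambda(x,u)=g^{2\lambda}(x+\lambda u)-g(x),\qquad
\Psi_\lambda(x)=\max_{u\in\partial g(x)}\psi_\lambda(x,u).
\end{equation}
The function $\Psi_\lambda$ is upper semicontinuous, because $\partial g$ is locally bounded and has a closed graph. In the example above, $\Psi_\lambda(x)=(\lambda-|x|)_+^2/(4\lambda)$.

\begin{thm}\label{thm:main}
Under Assumption (A), for every $\lambda>0$,
\begin{equation}\label{eqn:master}
\W^2(\pi^\lambda,\pi)\le\frac\alpha\mu\,\E_\pi[\Psi_\lambda].
\end{equation}
If $g$ is $L$-Lipschitz, the following hold.
\begin{enumerate}
\item[(a)] $\W^2(\pi^\lambda,\pi)\le\dfrac{\alpha\lambda L^2}{4\mu}$, and $\W^2(\pi^\lambda,\pi)=o(\lambda)$ as $\lambda\to0$.
\item[(b)] If $\pi$ has a density bounded above by a function $\rho$ of bounded variation, then
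\begin{equation}\label{eqn:second}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha\lambda^2L^3}{6\mu}\,|D\rho| .
\end{equation}
\item[(c)] Let $d-1<s\le d$. If $\pi$ is supported in a ball of radius $R$ and $\pi(B(x,r))\le Mr^s$ for all $x$ and $r$, then, with $C_d$ depending only on $d$,
\[
\W^2(\pi^\lambda,\pi)\le C_d\,\frac{\alpha ML}{\mu}\,(R+\lambda L)^{d-1}(\lambda L)^{s+2-d}.
\]
\end{enumerate}
\end{thm}
\noindent
Appendix \ref{app:main} contains the proof. No regularity of $\pi^\lambda$ is required. Part (b) covers every density of finite Fisher information. It also covers every bounded density with bounded support, however rough, since $\rho$ can be a multiple of the indicator of a ball. In these cases $\lambda$ of order $\varepsilon$ suffices for an error $\varepsilon$ in $\W$.

\subsection{Optimality of the bounds}
The next theorem shows that (\ref{eqn:master}) gives the exact worst-case rate for each solution $\pi$ separately. It applies to the $l_1$, TV, group and nuclear norm penalties.

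\begin{thm}\label{thm:instance}
Let $g$ be a seminorm with Lipschitz constant $L>0$, and let $\pi\in\Ptwo$, $\pi\ne\delta_0$. Let $\mathcal E(\lambda)$ be the supremum of $\W^2(\pi^\lambda,\pi)$ over all $F$ satisfying Assumption (A) for which $\pi$ solves (\ref{eqn:reg}). Then for $0<\lambda\le8\mu\,\E_\pi|x|^2/(\alpha L^2)$,
\[
\frac{2\alpha}{\mu}\,\E_\pi[\Psi_{\lambda/4}]-\frac{\lambda^2L^2}{4}\ \le\ \mathcal E(\lambda)\ \le\ \frac\alpha\mu\,\E_\pi[\Psi_\lambda].
\]
Hence, for $1\le a\le2$, $\mathcal E(\lambda)=O(\lambda^a)$ as $\lambda\to0$ if and only if $\E_\pi[\Psi_\lambda]=O(\lambda^a)$.
\end{thm}
\noindent
We prove this in Appendix \ref{app:instance}. The explicit bounds are optimal as well.

\begin{thm}\label{thm:sharp}
Fix $\alpha,\mu>0$.
\begin{enumerate}
\item[(a)] For $d\ge2$, the constant $1/4$ in Theorem \ref{thm:main}(a) cannot be lowered, even for $F(q)=\E_q[f]$ with $f$ quadratic.
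\item[(b)] For every $d\ge1$, the constant $1/6$ in (\ref{eqn:second}) cannot be lowered, even with $\rho=\pi$.
\item[(c)] Let $d\ge2$, $d-1<s\le d$, and let $g$ be the $l_1$-norm. There are $c>0$ and a single $F$ satisfying the hypotheses of Theorem \ref{thm:main}(c) such that $\W^2(\pi^\lambda,\pi)\ge c\lambda^{s+2-d}$ for all $0<\lambda\le1$. For $s=d$, $\pi$ is uniform on a cube.
\end{enumerate}
\end{thm}
\noindent
The constructions are in Appendix \ref{app:sharp}. Taking $s$ close to $d-1$ shows that $o(\lambda)$ in Theorem \ref{thm:main}(a) cannot be replaced by $O(\lambda^a)$ for any $a>1$.

These results concern the whole class (A). The functionals built for Theorems \ref{thm:instance} and \ref{thm:sharp}(b,c) are finite only on a geodesic or on a family of translates. They need not have the variational representation that \cite{NS} uses for its algorithm, which plays no part in (\ref{eqn:NS}). Particular functionals may of course admit better bounds.

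\subsection{The Kullback-Leibler divergence}
For the KL divergence one can ask for the best bound in terms of $\alpha,\lambda,\mu,L$ alone, in the form (\ref{eqn:XZ}).

\begin{thm}\label{thm:KL}
Let $V:\R^d\to\R$ be $\mu$-strongly convex, $\nu\propto e^{-V}$ and $F(q)=KL(q,\nu)$. If $g$ is convex and $L$-Lipschitz, then for every $\lambda>0$,
\[
\W^2(\pi^\lambda,\pi)\le\frac{\log2}{16}\cdot\frac{\alpha^2\lambda^2L^4}{\mu}.
\]
No smaller universal constant can replace $(\log2)/16$.
\end{thm}
\noindent
The proof, given in Appendix \ref{app:KL}, combines the theorems of Borell \cite{Borell} and Caffarelli \cite{Caff}.

\section{Examples}
The regularity of $\pi$ required in Theorem \ref{thm:main}(b) often follows from the form of $F$. Let $H(q)=\int q\log q\,dx$. This functional and $\int q^m\,dx$ are $+\infty$ when $q$ has no density.

\begin{cor}\label{cor:examples}
Let Assumption (A) hold and let $g$ be $L$-Lipschitz.
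\begin{enumerate}
\item[(i)] Suppose $F=\sigma H+F_0$, where $\sigma>0$ and $F_0:\Ptwo\to\R$ is $K$-Lipschitz for $\W$ in a neighborhood of $\pi$. Then
\[
\W^2(\pi^\lambda,\pi)\le\frac{\alpha\lambda^2L^3(K+\alpha L)}{6\sigma\mu}.
\]
The same holds if $F$ equals $\sigma H+F_0$ on the Gaussian distributions, or on the product distributions, and $+\infty$ elsewhere.
\item[(ii)] Suppose $F(q)=\frac1{m-1}\int q^m\,dx+\E_q[V]+\frac12\iint J(x-y)\,dq(x)\,dq(y)$ with $m>1$. Here $V$ is $\mu$-strongly convex, $J$ is convex and even, and both grow at most quadratically. Then $\W^2(\pi^\lambda,\pi)=O(\lambda^2)$.
\item[(iii)] Suppose $g(x)=\sum_j|\ip{b_j}{x}|$ is a finite sum, and each $\ip{b_j}{X}$, $X\sim\pi$, has a density bounded by $M$. With $\kappa_j=\sum_k|\ip{b_j}{b_k}|$,
\[
\W^2(\pi^\lambda,\pi)\le\frac{2\alpha M\lambda^2}{\mu}\sum_j\kappa_j^2 .
\]
The sum equals $d$ for the $l_1$-norm and is at most $16d$ for the TV seminorm. For these two regularizers, if $F$ is as in Theorem \ref{thm:KL} and $\nabla V$ is $\beta$-Lipschitz, one may take $M=\sqrt\beta/2+2\alpha$.
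\end{enumerate}
\end{cor}
\noindent
The proof is in Appendix \ref{app:examples}. The functional in (ii) is geodesically $\mu$-strongly convex by McCann's theorem \cite{McCann}, and it remains so when its first term is replaced by $\sigma H$. Its last two terms are locally Lipschitz on $\Ptwo$, so they are an admissible $F_0$ in (i). The Gaussian and product families are geodesically convex \cite{LCBBR,LMY}. Thus (i) covers mean-field free energies and both standard forms of variational inference.

\section{Conclusion}
For a general geodesically strongly convex objective, the worst-case error of Moreau-Yosida smoothing is governed by $\E_\pi[\Psi_\lambda]$, which measures the mass that the solution places where $g$ bends. The squared error is always $o(\lambda)$ for Lipschitz $g$. It is of order at most $\lambda^2$ once the solution has a density of bounded variation. Our argument differentiates $\E_q[g]$ along a geodesic, so it does not cover regularizers that take the value $+\infty$.

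\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Two lemmas are needed. The first is the only place where the convexity of $F$ is used. We write $f'(x;h)=\max_{u\in\partial f(x)}\ip uh$ for the directional derivative of a convex function.

\begin{lem}\label{lem:two}
(Two-point inequality) Let $F\not\equiv+\infty$ be geodesically $\mu$-strongly convex. For $i=0,1$ let $f_i:\R^d\to\R$ be convex with at most quadratic growth, and let $p_i$ minimize $F(q)+\alpha\E_q[f_i]$. Then some optimal coupling $(X,Y)$ of $p_0,p_1$ satisfies
\[
\mu\W^2(p_0,p_1)\le\alpha\,\E\big[f_0'(X;Y-X)+f_1'(Y;X-Y)\big].
\]
\end{lem}
\begin{proof}
Both $F(p_i)$ are finite. Take the coupling of Definition \ref{def:convex}. Comparing $p_0$ with $p_t$ and dividing by $t$ gives
\[
0\le F(p_1)-F(p_0)-\frac\mu2(1-t)\W^2(p_0,p_1)+\alpha\,\E\,\frac{f_0(X_t)-f_0(X)}{t}.
\]
The subgradients of $f_0$ grow at most linearly. So the quotient is dominated by a multiple of $(1+|X|+|Y|)|Y-X|$, which is integrable. Letting $t\to0$,
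\[
\frac\mu2\W^2(p_0,p_1)\le F(p_1)-F(p_0)+\alpha\,\E f_0'(X;Y-X).
\]
The same argument applies at the other end of the same geodesic. Adding the two inequalities cancels the values of $F$.
\end{proof}

\begin{lem}\label{lem:psi}
(Pointwise estimates) Let $u\in\partial g(x)$ and $D(h)=g(x+h)-g(x)-\ip uh$.
\begin{enumerate}
\item[(i)] The ratio $\psi_\lambda(x,u)/\lambda$ is nondecreasing in $\lambda$, and
\[
0\le\psi_\lambda(x,u)\le\min\Big\{\frac{\lambda|u|^2}4,\ \ D(-\lambda u),\ \ g^\lambda(x)-g(x)+\frac{\lambda|u|^2}2\Big\}.
\]
\item[(ii)] For every $y\in\R^d$, $\ip{u-w_\lambda(y)}{y-x}\le\psi_\lambda(x,u)$.
\item[(iii)] For $y=x+\lambda u/2$, $\ip{u-w_\lambda(y)}{y-x}\ge\psi_{\lambda/2}(x,u)$.
\end{enumerate}
\end{lem}
\begin{proof}
By the definition of the envelope,
\begin{equation}\label{eqn:inf}
\psi_\lambda(x,u)=\inf_h\Big\{g(x+h)-g(x)+\frac{|h-\lambda u|^2}{4\lambda}\Big\}
=\inf_h\Big\{D(h)+\frac{|h+\lambda u|^2}{4\lambda}\Big\}.
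\end{equation}

(i) The function $D$ is convex and nonnegative with $D(0)=0$. Hence $\psi_\lambda\ge0$, and $\psi_\lambda/\lambda=\inf_k\{D(\lambda k)/\lambda+|k+u|^2/4\}$ is nondecreasing. The choices $h=0$ and $h=-\lambda u$ give the first two upper bounds. Replacing $4\lambda$ by $2\lambda$ in the last infimum of (\ref{eqn:inf}) can only increase it, and turns it into the third bound.

(ii) Put $v=w_\lambda(y)$ and $z=y-\lambda v$, so that $v\in\partial g(z)$. For any $h$,
\[
g(x+h)\ge g(z)+\ip v{x+h-z}\ge g(x)+\ip{u-v}{z-x}+\ip vh .
\]
Therefore
\begin{align*}
\ip{u-v}{y-x}&=\ip{u-v}{z-x}+\lambda\ip{u-v}{v}\\
&\le g(x+h)-g(x)+\ip v{\lambda u-h}-\lambda|v|^2
\le g(x+h)-g(x)+\frac{|h-\lambda u|^2}{4\lambda}.
\end{align*}
Now take the infimum over $h$.

(iii) The definition and the convexity of $g^\lambda$ give
\[
g(x)+\frac{\lambda|u|^2}2\ge g^\lambda(x+\lambda u)\ge g^\lambda(y)+\frac\lambda2\ip{w_\lambda(y)}{u}.
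\]
Since $g^\lambda(y)-g(x)=\psi_{\lambda/2}(x,u)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:two} with $f_0=g$ and $f_1=g^\lambda$, and then Lemma \ref{lem:psi}(ii):
\[
\mu\W^2(\pi^\lambda,\pi)\le\alpha\,\E\max_{u\in\partial g(X)}\ip{u-w_\lambda(Y)}{Y-X}\le\alpha\,\E\,\Psi_\lambda(X).
\]
This is (\ref{eqn:master}). From now on $g$ is $L$-Lipschitz, and we may assume $L>0$.

\medskip\noindent\emph{Part (a).} Lemma \ref{lem:psi}(i) gives $\Psi_\lambda\le\lambda L^2/4$, which proves the first claim. For the second, let $N(\lambda)=(\E_{\pi^\lambda}|w_\lambda|^2)^{1/2}\le L$ and $0<s<\lambda$. Let $(X,Y)$ be the coupling of Lemma \ref{lem:two} for $f_0=g^s$, $f_1=g^\lambda$, and put $P=w_s(X)$, $Q=w_\lambda(Y)$. By (\ref{eqn:resolvent}) and the monotonicity of $\partial g$, we have $\ip{P-Q}{(X-sP)-(Y-\lambda Q)}\ge0$. With the Cauchy-Schwarz inequality this yields
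\begin{align*}
\frac\mu\alpha\W^2(\pi^s,\pi^\lambda)&\le\E\ip{P-Q}{Y-X}\le\E\ip{P-Q}{\lambda Q-sP}\\
&\le\big(N(s)-N(\lambda)\big)\big(\lambda N(\lambda)-sN(s)\big).
\end{align*}
If $N(s)<N(\lambda)$, the right-hand side would be negative. So $N$ is nonincreasing and has a finite limit $N(0+)$. The first claim gives $\pi^s\to\pi$ as $s\to0$, and therefore
\[
\frac\mu\alpha\W^2(\pi,\pi^\lambda)\le\lambda L\big(N(0+)-N(\lambda)\big)=o(\lambda).
\]

\medskip\noindent\emph{Part (b).} At every point where $g$ is differentiable, hence almost everywhere, Lemma \ref{lem:psi}(i) and (\ref{eqn:HJ}) give
\begin{equation}\label{eqn:remainder}
0\le\Psi_\lambda\le\frac12\int_0^\lambda\big(|\nabla g|^2-|w_s|^2\big)\,ds .
\end{equation}
By (\ref{eqn:resolvent}), $w_t\big(x+(t-s)w_s(x)\big)=w_s(x)$ for all $s,t>0$. It follows that $|w_s(x)-w_t(x)|\le L|t-s|/t$. So $(s,x)\mapsto w_s(x)$ is locally Lipschitz on $(0,\infty)\times\R^d$ and differentiable almost everywhere. At a point of differentiability, differentiating the identity in $t$ at $t=s$ gives the Burgers equation
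\[
\partial_sw_s+A_sw_s=0,\qquad A_s=\nabla^2g^s .
\]
Almost everywhere $A_s$ is symmetric and positive semidefinite, so $\ip{A_sw_s}{w_s}\le|w_s|^2\tr A_s$. Consequently
\[
\Div\big(|w_s|^2w_s\big)=|w_s|^2\tr A_s+2\ip{A_sw_s}{w_s}\ge3\ip{A_sw_s}{w_s}=-\frac32\,\partial_s|w_s|^2 .
\]
Multiply by $\rho\ge0$ and integrate over $[\varepsilon,s]\times\R^d$, where both sides of this inequality are bounded. Each field $|w_t|^2w_t$ is Lipschitz and bounded by $L^3$, so (\ref{eqn:BV}) gives
\[
\int\big(|w_\varepsilon|^2-|w_s|^2\big)\rho\,dx\le\frac23\,sL^3|D\rho| .
\]
As $\varepsilon\to0$, dominated convergence replaces $w_\varepsilon$ by $\nabla g$. Inserting the result in (\ref{eqn:remainder}),
\[
\E_\pi[\Psi_\lambda]\le\int\Psi_\lambda\,\rho\,dx\le\frac12\int_0^\lambda\frac23\,sL^3|D\rho|\,ds=\frac{\lambda^2L^3}{6}|D\rho| .
\]

\medskip\noindent\emph{Part (c).} Put $r=\lambda L$, $\tau=2\sqrt d\,r$, and
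\[
S(y)=\sum_{i=1}^d\big[g(y+\tau e_i)+g(y-\tau e_i)-2g(y)\big].
\]
We claim that $\Psi_\lambda(x)\le2S(y)$ whenever $|x-y|\le r$. Let $u\in\partial g(x)$. Since $\lambda|u|^2\le g(x+\lambda u)-g(x)$, the second bound of Lemma \ref{lem:psi}(i) gives
\[
\psi_\lambda(x,u)\le g(x+\lambda u)+g(x-\lambda u)-2g(x).
\]
Subtract from $g$ a supporting affine function at $y$, and call the result $\tilde g$. This changes no second difference, and $\tilde g$ is convex with $\tilde g\ge0=\tilde g(y)$. The points $x\pm\lambda u$ lie in $B(y,2r)$, which is contained in the convex hull of the points $y\pm\tau e_i$. On that hull $\tilde g\le S(y)$. The claim follows.

Average the claim over $y\in B(x,r)$ and integrate in $x$ against $\pi$. If $\omega_d$ is the volume of the unit ball, then for a cube $\Omega$ of side $2(R+r)$,
\[
\E_\pi[\Psi_\lambda]\le\frac2{\omega_dr^d}\int S(y)\,\pi(B(y,r))\,dy\le\frac{2Mr^{s-d}}{\omega_d}\int_\Omega S(y)\,dy .
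\]
For a convex $L$-Lipschitz $\varphi$ on $\R$, the measure $\varphi''$ has mass at most $2L$, and
\[
\int_\R\big[\varphi(t+\tau)+\varphi(t-\tau)-2\varphi(t)\big]dt=\tau^2\varphi''(\R).
\]
Applying this on lines parallel to each axis gives $\int_\Omega S\le2dL\tau^2\,(2(R+r))^{d-1}$. This proves (c) with $C_d=2^{d+3}d^2/\omega_d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:instance}}\label{app:instance}
The lower bound rests on a converse to Lemma \ref{lem:two}.

\begin{lem}\label{lem:realize}
(Realization) Let $g$ be convex and Lipschitz. Let $(X,Y)$ be an optimal coupling of $\pi$ and $q$, and let $U$ be a random vector with $U\in\partial g(X)$. Suppose that
\begin{equation}\label{eqn:realize}
\mu\,\E|Y-X|^2\le\alpha\,\E\ip{U-w_\lambda(Y)}{Y-X}.
\end{equation}
Then there is an $F$ satisfying Assumption (A) for which $\pi$ solves (\ref{eqn:reg}) and $q$ solves (\ref{eqn:smooth}).
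\end{lem}
\begin{proof}
If $q=\pi$, let $F$ be finite only at $\pi$. Otherwise the laws $q_t$ of $X_t$ satisfy $\W(q_s,q_t)=|s-t|\W(\pi,q)$ and are distinct. Set
\[
F(q_t)=\frac\mu2t^2\,\W^2(\pi,q)-\alpha t\,\E\ip U{Y-X},\qquad0\le t\le1,
\]
and $F=+\infty$ elsewhere. This functional is geodesically $\mu$-strongly convex, and all the solutions exist by continuity in $t$. The subgradient inequality gives $G(q_t)\ge G(q_0)$. The function $t\mapsto G^\lambda(q_t)$ is convex, and (\ref{eqn:realize}) says that its derivative at $t=1$ is nonpositive. It is therefore minimized at $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
The upper bound is (\ref{eqn:master}). Let $\Lambda=(2\alpha/\mu)\E_\pi[\Psi_{\lambda/4}]$. Since $\mathcal E(\lambda)\ge0$, we may assume $\Lambda>\lambda^2L^2/4$. Choose a measurable $u(x)\in\partial g(x)$ attaining the maximum in $\Psi_{\lambda/4}(x)$, which is possible by \cite[Theorem 14.37]{RW}. For $t\in[0,1]$ put
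\[
X\sim\pi,\qquad U=u(X),\qquad c=1+t,\qquad Y=cX+\frac\lambda2U .
\]
Then $Y$ is a subgradient at $X$ of the convex function $c|x|^2/2+\lambda g(x)/2$, so $(X,Y)$ is optimal.

Because $g$ is a seminorm, $\partial g(cx)=\partial g(x)$ and $g^{c\lambda}(cx)=c\,g^\lambda(x)$. Also $\ip UX=g(X)\ge0$, while $\ip vX\le g(X)$ for a subgradient $v$ at any point.

At $t=0$ we have $\E|Y-X|^2\le\lambda^2L^2/4<\Lambda$. At $t=1$ we have $\E|Y-X|^2\ge\E|X|^2\ge\alpha\lambda L^2/(8\mu)\ge\Lambda$, by Lemma \ref{lem:psi}(i). By continuity we can fix $t$ with $\E|Y-X|^2=\Lambda$. Since $\ip{U-w_\lambda(Y)}{X}\ge0$, Lemma \ref{lem:psi}(iii) at the point $cX$ gives
\begin{align*}
\ip{U-w_\lambda(Y)}{Y-X}&\ge\ip{U-w_\lambda(Y)}{Y-cX}\ge\psi_{\lambda/2}(cX,U)\\
&=c\,\psi_{\lambda/(2c)}(X,U)\ge2\psi_{\lambda/4}(X,U).
\end{align*}
The last step uses $c\le2$ and the monotonicity in Lemma \ref{lem:psi}(i). Taking expectations proves (\ref{eqn:realize}), and Lemma \ref{lem:realize} gives $\mathcal E(\lambda)\ge\Lambda$.
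\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
\emph{Part (a).} Let $g(x)=L|x_1|$ and $\lambda<\alpha/\mu$. Choose a unit vector $a$ with $a_1^2=\lambda\mu/\alpha$, and for $0<\varepsilon\le1$ set
\[
C=\frac1\mu\big(aa^{\top}+\varepsilon(I-aa^{\top})\big),\qquad f(x)=\frac12\ip{C^{-1}x}{x}-\alpha Lx_1 .
\]
The function $f$ is $\mu$-strongly convex, so $F(q)=\E_q[f]$ satisfies (A). The two solutions are the point masses at the minimizers of $f+\alpha g$ and $f+\alpha g^\lambda$. The first minimizer is $0$. The second is
\[
y=\alpha(L-v)\,Ce_1,\qquad v=\frac{\alpha C_{11}L}{\lambda+\alpha C_{11}}\in(0,L).
\]
Indeed $y_1=\lambda v$, so $w_\lambda(y)=ve_1$, while $\nabla f(y)=-\alpha ve_1$. As $\varepsilon\to0$ we have $\alpha C_{11}\to\lambda$, $v\to L/2$ and $|Ce_1|^2\to\lambda/(\alpha\mu)$. Hence $|y|^2\to\alpha\lambda L^2/(4\mu)$.

\medskip\noindent\emph{Part (b).} For $n\ge2$ let $z_k=k/(2n)$ and $g(x)=\frac1n\sum_{k=1}^n(|x_1|-z_k)_+$, so that $L=1$. Let $X\sim\pi$ have independent coordinates, with $X_1$ uniform on $[-1,1]$ and the others centered Gaussian of variance $n^2$. Then $|D\pi|\le1+\sqrt{d-1}/n$.

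For $\lambda<1/(4n)$, the intervals $I_k=(z_k,\,z_k+\lambda(k-1)/n)$ are disjoint subsets of $(0,3/4)$. For $t\ge0$, let $T$ be the odd function that sends each $I_k$ to its right endpoint, equals $x+t$ for $x>3/4$, and is the identity on the rest of $[0,\infty)$. It is nondecreasing, so $Y=(T(X_1),X_2,\dots,X_d)$ is optimally coupled with $X$. Put $U=\nabla g(X)$.

If $X_1\in I_k$, then $U=(k/n)e_1$, and $w_\lambda(Y)=((k-1)/n)e_1$ by (\ref{eqn:resolvent}). If $X_1>3/4$, then $U=w_\lambda(Y)=e_1$. By symmetry,
\[
\E\ip{U-w_\lambda(Y)}{Y-X}=\sum_{k=1}^n\frac{|I_k|^2}{2n}=c_n\lambda^2,\qquad c_n=\frac{(n-1)(2n-1)}{12n^2}.
\]
Moreover $\E|Y-X|^2=\sum_k|I_k|^3/3+t^2/4$, and the sum is $O(\lambda^3)$. For small $\lambda$ we can thus choose $t$ so that $\E|Y-X|^2=c_n\alpha\lambda^2/\mu$. Lemma \ref{lem:realize} then produces an $F$ with $\W^2(\pi^\lambda,\pi)=c_n\alpha\lambda^2/\mu$. As $n\to\infty$, $c_n\to1/6$ and the bound on $|D\pi|$ tends to $1$.

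\medskip\noindent\emph{Part (c).} Let $\theta=s-d+1\in(0,1]$. Let $X\sim\pi$ have independent coordinates, with $\Pr(X_1\le t)=t^\theta$ on $[0,1]$ and the others uniform on $[1,2]$. Then $\pi(B(x,r))\le(2r)^s$. For real $m,n\ge0$ let $q_{m,n}$ be the law of $X+me_1+ne_2$. Set
\[
F(q_{m,n})=\frac\mu2(m^2+n^2)+k(m,n)-\alpha(m+n),\qquad k(m,n)=\frac{m^{(1+\theta)^2}}{n^{2\theta}},
\]
with $k(0,0)=0$ and $k(m,0)=+\infty$ for $m>0$. Let $F=+\infty$ off this family.

The perspective function $(p,n)\mapsto p^{1+2\theta}/n^{2\theta}$ is convex, and nondecreasing in $p\ge0$. Substituting the convex function $p=m^{(1+\theta)^2/(1+2\theta)}$ shows that $k$ is convex. Translations are optimal couplings, so $F$ is geodesically $\mu$-strongly convex. All the solutions exist by lower semicontinuity and coercivity in $(m,n)$. Since $\E_{q_{m,n}}[g]=\E_\pi[g]+m+n$, problem (\ref{eqn:reg}) is solved by $q_{0,0}=\pi$.

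At $t\ge0$, the envelope of the absolute value is $t-\lambda/2+(\lambda-t)_+^2/(2\lambda)$. Hence for $\lambda\le1$, up to a term independent of $(m,n)$,
\[
G^\lambda(q_{m,n})=\frac\mu2(m^2+n^2)+k(m,n)+c_1\frac{(\lambda-m)_+^{2+\theta}}{\lambda},\qquad c_1=\frac{\alpha}{(1+\theta)(2+\theta)} .
\]
For fixed $m$, the sum $\mu n^2/2+k(m,n)$ is minimized at $n=c_2m^{(1+\theta)/2}$, where it equals $c_3m^{1+\theta}$. Here $c_2,c_3>0$ depend only on $\mu$ and $\theta$. Writing $m=\lambda\tau$ and dividing by $\lambda^{1+\theta}$, it remains to minimize
\[
\frac\mu2\lambda^{1-\theta}\tau^2+c_3\tau^{1+\theta}+c_1(1-\tau)_+^{2+\theta}.
\]
The derivative is at most $\mu\tau+(1+\theta)c_3\tau^\theta-(2+\theta)c_1(1-\tau)_+^{1+\theta}$. This is negative on an interval $[0,\tau_0]$ with $\tau_0>0$ independent of $\lambda$. The minimizer therefore has $m\ge\tau_0\lambda$, and $\W^2(\pi^\lambda,\pi)\ge n^2\ge c_2^2(\tau_0\lambda)^{1+\theta}$. Finally, $1+\theta=s+2-d$.
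\end{proof}

\subsection{Proof of Theorem \ref{thm:KL}}\label{app:KL}
Let $\gamma$ be the standard Gaussian distribution on $\R^d$. For independent $Z,Z'\sim\gamma$ and $0\le r<1$, put $Z_r=rZ+\sqrt{1-r^2}\,Z'$. We use three known results.
\begin{itemize}
\item \cite{Borell}; see also \cite[Section 4]{MOO}. Among measurable $\varphi:\R^d\to[0,1]$ with a given Gaussian mean in $(0,1)$, the indicator of a half-space maximizes $\E[\varphi(Z)\varphi(Z_r)]$.
\item \cite{Caff}. If $p\propto e^{-\Phi}$ with $\Phi$ $\mu$-strongly convex, then $p$ is the image of $\gamma$ under a $\mu^{-1/2}$-Lipschitz map.
\item \cite[Theorem 8.3.1]{AGS}. If a weakly continuous curve $(p_t)_{t\in[0,1]}$ in $\Ptwo$ solves $\partial_tp_t+\Div(p_tv_t)=0$ in the sense of distributions, then $\W^2(p_0,p_1)\le\int_0^1\E_{p_t}|v_t|^2\,dt$.
\end{itemize}

\begin{lem}\label{lem:gauss}
(Gaussian covariance bound) For measurable $\varphi:\R^d\to[0,1]$,
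\[
\sup_f\frac{\Cov_\gamma(\varphi,f)^2}{\E_\gamma|\nabla f|^2}\le\frac{\log2}{4},
\]
where $f$ ranges over the nonconstant functions in the Sobolev space $H^1(\gamma)$. Equality holds for the indicator of $\{x_1>0\}$.
\end{lem}
\begin{proof}
In this proof only, $\pi$ is the number $3.14\ldots$ Let $\varphi_k$ and $f_k$ be the Hermite components of degree $k$, and $\|\cdot\|$ the norm of $L^2(\gamma)$. Then $\E_\gamma|\nabla f|^2=\sum_kk\|f_k\|^2$ and $\Cov(\varphi(Z),\varphi(Z_r))=\sum_{k\ge1}r^k\|\varphi_k\|^2$. So the supremum equals
\[
\sum_{k\ge1}\frac{\|\varphi_k\|^2}{k}=\int_0^1\Cov\big(\varphi(Z),\varphi(Z_r)\big)\frac{dr}r .
\]
We may assume $\varphi$ is not constant. By Borell's theorem, the covariance is at most that of the indicator of some half-space $\{x_1>a\}$. The derivative in $r$ of the latter is the bivariate normal density at $(a,a)$, so it equals
\[
\int_0^r\frac{e^{-a^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\le\frac{\arcsin r}{2\pi},
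\]
with equality for $a=0$. Since $\int_0^1r^{-1}\arcsin r\,dr=\frac\pi2\log2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
Let $\delta=\alpha(g-g^\lambda)$ and $\omega=\alpha\lambda L^2/2$. By (\ref{eqn:HJ}), $0\le\delta\le\omega$. The distributions
\[
p_t\propto\exp\big(-V-\alpha(1-t)g-\alpha tg^\lambda\big)\propto e^{t\delta}\pi,\qquad0\le t\le1,
\]
join $\pi$ to $\pi^\lambda$, and each has a $\mu$-strongly convex potential. Let $T$ be Caffarelli's map for $p_t$, and apply Lemma \ref{lem:gauss} to $(\delta/\omega)\circ T$ and $f\circ T$. For $f\in C_c^\infty(\R^d)$ this gives
\[
\Cov_{p_t}(\delta,f)^2\le\Gamma\,\E_{p_t}|\nabla f|^2,\qquad\Gamma=\frac{\omega^2\log2}{4\mu}.
\]
Since $\partial_tp_t=(\delta-\E_{p_t}\delta)p_t$, every $\zeta\in C_c^\infty((0,1)\times\R^d)$ satisfies
\[
\Big(\int_0^1\E_{p_t}[\partial_t\zeta]\,dt\Big)^2=\Big(\int_0^1\Cov_{p_t}(\delta,\zeta)\,dt\Big)^2\le\Gamma\int_0^1\E_{p_t}|\nabla\zeta|^2\,dt .
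\]
The Riesz representation theorem in $L^2(p_t\,dt;\R^d)$ gives a field $v$ that solves the continuity equation and has $\int_0^1\E_{p_t}|v_t|^2dt\le\Gamma$. Hence $\W^2(\pi^\lambda,\pi)\le\Gamma$, which is the asserted bound.

For optimality take $d=\alpha=\mu=1$, $V(x)=x^2/2$ and $g(x)=Lx_+$. As $\lambda\to0$, $\delta/\omega$ converges boundedly to the indicator $\varphi$ of $(0,\infty)$. So for nonzero $f\in C_c^\infty(\R)$,
\[
\omega^{-1}\big(\E_{\pi^\lambda}f-\E_\pi f\big)\to\Cov_\pi(\varphi,f).
\]
Taylor's formula along an optimal coupling gives
\[
|\E_{\pi^\lambda}f-\E_\pi f|\le\big(\E_\pi|f'|^2\big)^{1/2}\,\W(\pi^\lambda,\pi)+\tfrac12\sup|f''|\,\W^2(\pi^\lambda,\pi),
\]
and the last term is $O(\omega^2)$. Therefore
\[
\liminf_{\lambda\to0}\frac{\W^2(\pi^\lambda,\pi)}{\lambda^2L^4}\ge\frac{\Cov_\pi(\varphi,f)^2}{4\,\E_\pi|f'|^2}.
\]
As $L\to0$, $\pi$ tends to $\gamma$ in total variation. Since $C_c^\infty(\R)$ is dense in $H^1(\gamma)$, the equality case of Lemma \ref{lem:gauss} shows that the right-hand side can be made arbitrarily close to $(\log2)/16$.
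\end{proof}

\subsection{Proof of Corollary \ref{cor:examples}}\label{app:examples}
\begin{proof}
\emph{Part (i).} We use the standard first variation of the entropy \cite[Section 10.4]{AGS}. Let $\xi$ be a $C^1$ vector field with bounded derivative, and let $q_t$ be the law of $X+t\xi(X)$, where $X\sim\pi$. For small $t>0$, the change of variables formula gives $H(q_t)=H(\pi)-\E_\pi\log\det(I+t\nabla\xi)$. Also $\W(q_t,\pi)\le t(\E_\pi|\xi|^2)^{1/2}$. If $q_t$ stays in the admissible family, then dividing $G(q_t)-G(\pi)\ge0$ by $t$ and letting $t\to0$ yields
\begin{equation}\label{eqn:fisher}
\E_\pi[\Div\xi]\le b\,\big(\E_\pi|\xi|^2\big)^{1/2},\qquad b=\frac{K+\alpha L}{\sigma}.
\end{equation}
By (\ref{eqn:second}) it suffices to show $|D\pi|\le b$. In the unconstrained case this is immediate from (\ref{eqn:fisher}).

In the Gaussian case take the affine field $\xi=-\nabla\log\pi$. Then $\E_\pi[\Div\xi]=\E_\pi|\xi|^2$, so $|D\pi|=\E_\pi|\xi|\le b$.

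In the product case, $\pi=\bigotimes_i\pi_i$, take $\xi(x)=(\xi_i(x_i))_i$ with $\xi_i\in C^1_c(\R)$. By (\ref{eqn:fisher}) and the Riesz theorem there are $\eta_i\in L^2(\pi_i)$ with $\E_{\pi_i}[\xi_i']=\E_{\pi_i}[\xi_i\eta_i]$ and $\sum_i\E_{\pi_i}\eta_i^2\le b^2$. Thus $\nabla\pi=-\eta\,\pi$ weakly, where $\eta(x)=(\eta_i(x_i))_i$, and $|D\pi|=\E_\pi|\eta|\le b$.

\medskip\noindent\emph{Part (ii).} Let $\Phi=V+J*\pi+\alpha g$. For bounded $\varphi$ with $\E_\pi\varphi=0$, the derivative of $G((1+t\varphi)\pi)$ at $t=0$ vanishes. Hence $\frac m{m-1}\pi^{m-1}+\Phi$ is constant almost everywhere on $\{\pi>0\}$. Since $J\ge J(0)$, the function $\Phi$ is bounded below and tends to $+\infty$ at infinity. So $\pi$ is bounded and has bounded support, and Theorem \ref{thm:main}(b) applies.

\medskip\noindent\emph{Part (iii).} Almost surely every $t_j=\ip{b_j}X$ is nonzero. Then $\partial g(X)$ consists of the single vector $u=\sum_k\sign(t_k)b_k$, and $|\ip{b_j}u|\le\kappa_j$. By Lemma \ref{lem:psi}(i),
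\[
\Psi_\lambda(X)\le D(-\lambda u)=2\sum_j\big(\lambda\sign(t_j)\ip{b_j}u-|t_j|\big)_+\le2\sum_j(\lambda\kappa_j-|t_j|)_+ .
\]
The bound follows from $\E(\lambda\kappa_j-|t_j|)_+\le M\lambda^2\kappa_j^2$ and (\ref{eqn:master}).

For the last assertion, $\pi\propto e^{-V-\alpha g}$ and $|\partial_ig|\le2$. Integration by parts gives $\E_\pi[\partial_iV(\partial_iV+\alpha\partial_ig)]=\E_\pi[\partial_i^2V]\le\beta$. Hence $(\E_\pi|\partial_iV|^2)^{1/2}\le\sqrt\beta+2\alpha$, and $\int|\partial_i\pi|\,dx\le\sqrt\beta+4\alpha$. Translating $X$ along $e_i$ translates both $X_i$ and $X_i-X_{i-1}$ by the same amount, so their densities have variation at most $\int|\partial_i\pi|\,dx$. A density on the line is essentially bounded by half its variation, which gives the stated $M$.
\end{proof}

\end{document}
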